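# Minimax theorems under stagewise η-connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological minimax theorems usually require intersections of level sets to be connected. We show that, when strategies have several components, it is enough to impose the connectedness conditions on partial suprema and infima, one component at a time. The maximizing set is compact Hausdorff, the payoff is upper semicontinuous on it, and the partial infima are lower semicontinuous along the connecting paths. One player may have countably many components; if this is the minimizer, we also assume a closed strategy set and a lower semicontinuous payoff. If both players do, the theorem fails, even for continuous payoffs. For compact Euclidean sets and separately semicontinuous payoffs we obtain a minimax theorem in which only coordinate sections of single level sets have to be connected.

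## 1 Introduction

Let $X$ be a nonempty compact space, $Y$ a nonempty set, and $f\le g$ real functions on $X\times Y$, upper semicontinuous in $x$. The main theorem of [1] (Theorem 2.3, with its pointwise form, Theorem 2.5) gives
$$\inf_Y\sup_X f\le \sup_X\inf_Y g$$
under two further assumptions.

**(A)** Any $y_0,y_1\in Y$ are joined by a path $\eta$ such that, for every $x$, the function $f(x,\eta(\cdot))$ is lower semicontinuous and $g(x,\eta(t))\le\max\{g(x,y_0),f(x,y_1)\}$ for all $t$.

**(B)** Each set $\bigcap_{i=1}^k\{x: g(x,y_i)\ge\lambda\}$ is connected or empty.

Both are simultaneous conditions: one path must serve every $x$, and level sets of different $y_i$ must meet in a connected set. Conditions of this kind replace the convexity of Sion's theorem [15] in the work of Wu [17], Tuy [16], Geraghty and Lin [4] and König [7], and in its developments by Simons [14], Kindler [6], and Greco and Horvath [5]. Conditions on single level sets or best responses are known to suffice when one strategy set is a real interval (Ricceri [9, 11]), or when the payoff is jointly continuous and a fixed point theorem for contractible or acyclic values applies (Debreu [2]).

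Our main result, Theorem 2.5, requires (A) and (B) only for one component of a strategy at a time, after the later components have been optimized out. The theorem of [1] is the case of one component on each side. With two components on each side, (A) and (B) can both fail, with disconnected intersections at every level near the value (Example 4.1). In Section 3 we deduce that, for compact Euclidean $Y$ and a payoff lower semicontinuous in $y$, the path may depend on $x$ as long as it preserves the common initial coordinates of its endpoints. We also prove a two-function theorem for $x$-dependent paths that stay in the box spanned by their endpoints. Section 4 shows that the restriction on the number of components cannot be removed.

Induction through partial optimization is an existing technique. Ricceri [10] uses it to pass from intervals to simplices, assuming unique minimizers and quasi-concavity. The closest argument is that of Rischel [12, Proposition 5.8], who passes from the fibres and base of an affine map to its total space in order to reprove the minimax theorem for continuous convex-concave functions. In both works the convexity assumptions hold on the whole space. Our point is that the induction needs no global convexity or connectedness of intersections, and so proves the equality for a larger class of functions.

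## 2 Minimax theorems under stagewise η-connectedness

The empty set is regarded as connected. Let $N$ be a topological space and let $S,V$ be nonempty sets.

A function $h:N\times S\to[-\infty,\infty]$ is *finitely connected on $N$* if
$$\{u\in N: h(u,s)\ge\lambda\text{ for all }s\in F\}$$
is connected for every $\lambda\in\mathbb R$ and every nonempty finite $F\subset S$.

A function $h:S\times V\to[-\infty,\infty]$ is *η-connected on $V$* if, for every $\lambda\in\mathbb R$ and $v_0,v_1\in V$, there are a connected space $T$ and a map $\eta:T\to V$ whose range contains $v_0$ and $v_1$, such that for every $s\in S$:

- $h(s,\eta(\cdot))$ is lower semicontinuous on $T$;
- if $\max\{h(s,v_0),h(s,v_1)\}<\lambda$, then $h(s,\eta(t))\le\lambda$ for all $t\in T$.

We begin with a single stage. The argument is the classical one (compare [1, 4, 7, 16]), and is included because we need this precise form.

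**Lemma 2.1.** *Let $N$ be a nonempty compact space. Let $h:N\times V\to[-\infty,\infty]$ be upper semicontinuous in its first variable, finitely connected on $N$, and η-connected on $V$. Then*
$$\max_{u\in N}\inf_{v\in V}h(u,v)=\inf_{v\in V}\sup_{u\in N}h(u,v).$$

**Proof.** Denote the right side by $w$; we may assume $w>-\infty$. Put
$$U_\lambda(F)=\{u:h(u,v)\ge\lambda\text{ for all }v\in F\}.$$
For real $\lambda<w$ and nonempty finite $F$, these closed sets form a downward directed family. By compactness it suffices to show that all of them are nonempty.

This is clear when $|F|=1$. Suppose it holds for $|F|\le k$ and all $\lambda<w$, but $U_\lambda(F'\cup\{v_0,v_1\})=\emptyset$ for some $\lambda<w$ and some $F'$ with $|F'|=k-1$. Choose $\lambda<\mu<\nu<w$, and take $\eta:T\to V$ for $\lambda,v_0,v_1$. Let
$$E_i=U_\lambda(F'\cup\{v_i\}),\qquad D_t=U_\mu(F'\cup\{\eta(t)\}).$$
The sets $E_0,E_1$ are closed and disjoint. Each $D_t$ is nonempty, connected, and contained in $E_0\cup E_1$. Hence the sets $T_i=\{t:D_t\subset E_i\}$ partition $T$. Both are nonempty, because $\eta(t)=v_i$ implies $t\in T_i$.

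Let $t\in T_i$. The induction hypothesis gives a point $u\in U_\nu(F'\cup\{\eta(t)\})\subset E_i$. For $t'$ near $t$ we have $h(u,\eta(t'))>\mu$, so $u\in D_{t'}\cap E_i$ and $t'\in T_i$. Thus $T_0$ and $T_1$ are open, which is impossible since $T$ is connected. □

**Remark 2.2.** If $f\le g$ satisfy (A), then $g$ is η-connected on $Y$. Indeed, evaluating (A) at the endpoint $y_1$ and taking the infimum over $y_0$ gives
$$g(x,y)=\max\Big\{f(x,y),\ \inf_{y'\in Y}g(x,y')\Big\}.$$
So $g$ is lower semicontinuous along $\eta$, and the required inequality follows from $f\le g$. Lemma 2.1 therefore contains Theorems 2.3 and 2.5 of [1], and shows that they are statements about the single function $g$. For the same reason, the two-function condition (A) may be used at any stage of Theorem 2.5 below.

**Lemma 2.3.** *Let $(S_r)_{r\in R}$ be a nonempty family of nonempty subsets of $S$.*

(a) *Let $N$ be compact Hausdorff. If $h:N\times S\to[-\infty,\infty]$ is upper semicontinuous in its first variable and finitely connected on $N$, then so is $(u,r)\mapsto\inf_{s\in S_r}h(u,s)$.*

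(b) *If $h:S\times V\to[-\infty,\infty]$ is η-connected on $V$, then so is $(r,v)\mapsto\sup_{s\in S_r}h(s,v)$.*

**Proof.** (a) Infima preserve upper semicontinuity. Each set to be tested has the form $\{u:h(u,s)\ge\lambda\text{ for all }s\in S'\}$ with $S'\neq\emptyset$. It is the intersection of the corresponding sets for the nonempty finite subsets of $S'$. In a Hausdorff space, the intersection of a downward directed family of compact connected sets is connected [3, Section 6.1].

(b) Use the same $\eta$, and note that suprema preserve lower semicontinuity. □

We now introduce stages. Let $m,n\in\{1,2,\dots,\infty\}$. Let $X$ be a nonempty compact subset of a product $\prod_{i=1}^m X_i$ of Hausdorff spaces, and $Y$ a nonempty subset of a product $\prod_{j=1}^nY_j$ of sets.

A *head* of $X$ is a finite initial segment $a=(x_1,\dots,x_i)$ of a point of $X$; the empty segment is allowed. Its length is $|a|=i$, and it is *proper* if $|a|<m$. Let $X(a)$ be the compact set of points of $X$ beginning with $a$. For proper $a$, let $N(a)$ be the projection of $X(a)$ to $X_{|a|+1}$, that is, the set of possible next components. For heads $b$ of $Y$, define $Y(b)$ and the set $M(b)$ of possible next components in the same way. Given $g:X\times Y\to\mathbb R$, put
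$$g^+(a,y)=\sup_{x\in X(a)}g(x,y),\qquad g^-(x,b)=\inf_{y\in Y(b)}g(x,y).$$
Our hypotheses are:

(i) $g(\cdot,y)$ is upper semicontinuous on $X$ for every $y\in Y$.

(ii) For every proper head $b$ of $Y$, the function $(x,v)\mapsto g^-(x,(b,v))$ is η-connected on $M(b)$.

(iii) For every proper head $a$ of $X$, the function $(u,y)\mapsto g^+((a,u),y)$ is finitely connected on $N(a)$.

(iv) If $n=\infty$, then the $Y_j$ are topological spaces, $Y$ is closed in their product, and $g(x,\cdot)$ is lower semicontinuous on $Y$ for every $x\in X$.

For heads $a,b$ define
$$w_*(a,b)=\sup_{x\in X(a)}g^-(x,b),\qquad w^*(a,b)=\inf_{y\in Y(b)}g^+(a,y).$$
Always $w_*\le w^*$. We call the pair $(a,b)$ *determined* if equality holds. For proper heads the definitions give
$$w_*(a,b)=\sup_{u\in N(a)}w_*((a,u),b),\qquad w^*(a,b)=\inf_{v\in M(b)}w^*(a,(b,v)).\tag{1}$$

The upper value inherits (iii), and the lower value inherits (ii). Where the two agree, their common value has both properties. This is the content of the next lemma.

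**Lemma 2.4.** *Assume* (i)–(iii). *Let $a,b$ be proper heads such that $((a,u),(b,v))$ is determined for all $u\in N(a)$ and $v\in M(b)$. Then*
$$\sup_{u\in N(a)}w^*((a,u),b)=\inf_{v\in M(b)}w_*(a,(b,v)).\tag{2}$$

**Proof.** By (i), the suprema defining $g^+$ are attained. Hence
$$\{u\in N(a):g^+((a,u),y)\ge\lambda\}=\operatorname{pr}_{|a|+1}\{x\in X(a):g(x,y)\ge\lambda\}.\tag{3}$$
This set is compact, so $g^+((a,\cdot),y)$ is upper semicontinuous on the compact Hausdorff space $N(a)$. By assumption we may define
$$G(u,v)=\inf_{y\in Y(b,v)}g^+((a,u),y)=\sup_{x\in X(a,u)}g^-(x,(b,v)).$$
The first formula, (iii) and Lemma 2.3(a) show that $G$ is upper semicontinuous in $u$ and finitely connected on $N(a)$. The second formula, (ii) and Lemma 2.3(b) show that $G$ is η-connected on $M(b)$. Lemma 2.1 gives $\sup_u\inf_vG=\inf_v\sup_uG$. Finally, the first formula gives $\inf_vG(u,v)=w^*((a,u),b)$, and the second gives $\sup_uG(u,v)=w_*(a,(b,v))$. □

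We can now prove the main result.

**Theorem 2.5.** *Let $X$ be a nonempty compact subset of a product of $m$ Hausdorff spaces, and $Y$ a nonempty subset of a product of $n$ sets, where $m,n\in\{1,2,\dots,\infty\}$ are not both infinite. If $g:X\times Y\to\mathbb R$ satisfies* (i)–(iv), *then*
$$\inf_{y\in Y}\sup_{x\in X}g(x,y)=\max_{x\in X}\inf_{y\in Y}g(x,y).$$
*In particular, $\inf_Y\sup_Xf\le\sup_X\inf_Yg$ for every $f\le g$. When $m=n=1$, the Hausdorff assumption can be omitted.*

**Proof.** The last assertion is Lemma 2.1. In general the maximum exists by (i), so it suffices to show that every pair of heads is determined.

*Case 1: $m<\infty$.* We show by downward induction on $|a|$ that $(a,b)$ is determined for every $b$. If $|a|=m$, then $X(a)$ is a single point and there is nothing to prove. Let $|a|<m$, and assume the claim for longer heads of $X$. Lemma 2.4 applies to every proper $b$. Together with (1) and the induction hypothesis it gives
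$$w_*(a,b)=\sup_u w_*((a,u),b)=\sup_u w^*((a,u),b)=\inf_v w_*(a,(b,v)).\tag{4}$$

Fix a head $b$ and a real $\lambda>w_*(a,b)$. By (4) we can extend $b$, one component at a time, to heads $b=b_0,b_1,\dots$ with $w_*(a,b_k)<\lambda$.

If $n<\infty$, this process ends at a point $y^*\in Y(b)$ with $g^+(a,y^*)<\lambda$.

If $n=\infty$, the heads $b_k$ define a point $y^*$ of $\prod_jY_j$. Given $x\in X(a)$, we have $g^-(x,b_k)<\lambda$, so there are $y^k\in Y(b_k)$ with $g(x,y^k)<\lambda$. These points converge to $y^*$. By (iv), $y^*\in Y(b)$ and $g(x,y^*)\le\lambda$.

In either case $w^*(a,b)\le\lambda$. Hence $(a,b)$ is determined.

*Case 2: $m=\infty$ and $n<\infty$.* We use downward induction on $|b|$, the case $|b|=n$ being trivial. Let $|b|<n$, and assume that all pairs with a longer head of $Y$ are determined. For every $a$, formulas (1) and (2) give
$$w^*(a,b)=\inf_v w^*(a,(b,v))=\inf_v w_*(a,(b,v))=\sup_u w^*((a,u),b).$$
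Given a real $\lambda<w^*(a,b)$, we can therefore extend $a$ successively to heads $a_k$ with $w^*(a_k,b)>\lambda$. They define a point $x^*$ of $\prod_iX_i$. For $y\in Y(b)$, choose $x^k\in X(a_k)$ with $g(x^k,y)>\lambda$. Then $x^k\to x^*$. Since $X(a)$ is closed, $x^*\in X(a)$, and (i) gives $g(x^*,y)\ge\lambda$. Thus $w_*(a,b)\ge\lambda$, and $(a,b)$ is determined. □

## 3 Minimax theorems with η depending on x

When the components are real numbers, the simultaneous conditions disappear, because an intersection of intervals is an interval. Below, $\mathbb R^\infty$ has the product topology.

**Theorem 3.1.** *Let $X$ be a nonempty compact Hausdorff space and $Y$ a nonempty compact subset of $\mathbb R^n$, where $n\le\infty$. Let $g:X\times Y\to\mathbb R$ be upper semicontinuous in $x$ and lower semicontinuous in $y$. Suppose that*
$$\{y\in Y(b):g(x,y)\le\lambda\}\ \text{ is connected for all }x,\lambda\text{ and all heads }b,\tag{5}$$
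*and that one of the following holds:*

(a) *$g$ is finitely connected on $X$;*

(b) *$X\subset\mathbb R^m$, where $m\le\infty$ and $m,n$ are not both infinite, and*
$$\{x\in X(a):g(x,y)\ge\lambda\}\ \text{ is connected for all }y,\lambda\text{ and all heads }a.\tag{6}$$

*Then $\min_Y\max_Xg=\max_X\min_Yg$.*

**Proof.** Conditions (i) and (iv) hold, and all the extrema are attained. Let $b$ be a proper head. The set $\{v\in M(b):g^-(x,(b,v))\le\lambda\}$ is a coordinate projection of the compact set in (5), so it is a compact interval or is empty. These sets increase with $\lambda$ and exhaust $M(b)$. Hence $M(b)$ is an interval on which $g^-(x,(b,\cdot))$ is lower semicontinuous and quasi-convex. Thus (ii) holds with $\eta(t)=(1-t)v_0+tv_1$, $t\in[0,1]$.

In case (a), condition (iii) holds with $X$ as a single stage. In case (b), the sets (3) are intervals, so (iii) holds again. Apply Theorem 2.5. □

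**Remark 3.2.** Condition (5) holds if, for each $x\in X$ and $y^0,y^1\in Y$, there is a continuous path $\eta$ in $Y$ from $y^0$ to $y^1$ which preserves every common head of the endpoints and satisfies
$$g(x,\eta(t))\le\max\{g(x,y^0),g(x,y^1)\}\qquad(0\le t\le1).\tag{7}$$
The path may depend on $x$. For example, on a product of two squares it is enough, besides semicontinuity, that the single level sets $\{g(\cdot,y)\ge\lambda\}$ and $\{g(x,\cdot)\le\lambda\}$ be connected and that $g$ be quasi-concave in $x_2$ and quasi-convex in $y_2$.

For jointly continuous $g$ on convex sets, case (b) is accessible to the fixed point methods of [2], and we claim no novelty for that special case.

If the paths are controlled in every coordinate, lower semicontinuity can be moved to a second function without the collapse seen in Remark 2.2. For convex sets and quasi-concave, quasi-convex $g$, this possibility is known from the two-function theorems of Liu [8] and Simons [13].

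**Theorem 3.3.** *Let $X$ be a nonempty compact Hausdorff space, $J$ a set, and $Y$ a nonempty closed subset of $\mathbb R^J$. Let $f\le g$ be real functions on $X\times Y$ such that:*

(a) *$g$ is upper semicontinuous in $x$ and finitely connected on $X$;*

(b) *for each $x\in X$ and $y^0,y^1\in Y$, there is a continuous path $\eta$ in $Y$ from $y^0$ to $y^1$ satisfying (7), with $\eta_j(t)$ between $y^0_j$ and $y^1_j$ for all $j$ and $t$;*

(c) *$f$ is lower semicontinuous in $y$.*

*Then $\inf_Y\sup_Xf\le\sup_X\inf_Yg$.*

**Proof.** Fix a real $\lambda>\sup_X\inf_Yg$. For $Z\subset\mathbb R^J$ let
$$U(Z)=\{x:g(x,y)\ge\lambda\text{ for all }y\in Y\cap Z\}.$$
This set is closed. By Lemma 2.3(a), it is connected if $Z$ meets $Y$. A *box* is a product of nonempty compact intervals. Since $U(Y)=\emptyset$ and $X$ is compact, $U(F)=\emptyset$ for some finite $F$, and hence $U(B_0)=\emptyset$ for some box $B_0$.

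Let $B$ be a box with $U(B)=\emptyset$. Halve it in one coordinate into boxes $B',B''$, and put $Z=B'\cap B''$. We claim that $U(B')$ or $U(B'')$ is empty. A path as in (b) from $Y\cap B'$ to $Y\cap B''$ stays in $B$ and meets $Z$. By (7) it follows that
$$U(Z)=U(B')\cup U(B''),$$
and the two closed sets on the right are disjoint. Suppose both are nonempty. Then $Y$ meets both halves, since otherwise one of these sets would equal $U(B)$. Hence $Y$ meets $Z$, so $U(Z)$ is connected. This contradiction proves the claim.

Now suppose that $\sup_xf(x,y)>\lambda$ for every $y\in Y$. Then each point of $B_0$ has an open neighbourhood $O$ with $U(O)\ne\emptyset$. For points of $Y$ this follows from (c) and $f\le g$, and for other points from the closedness of $Y$. By compactness of $B_0$, there are a finite $J_0\subset J$ and $\delta>0$ such that every box in $B_0$ with sides shorter than $\delta$ in the coordinates $J_0$ lies in one of these neighbourhoods. But finitely many applications of the claim produce such a box $B$ with $U(B)=\emptyset$, a contradiction. Therefore $\inf_Y\sup_Xf\le\lambda$. □

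Here $g$ itself need not satisfy the minimax equality. On $[0,1]^2$, let $g$ be the indicator function of $(\{0\}\times[0,\frac12))\cup(\{1\}\times[\frac12,1])$, a variant of an example in [15]. It satisfies (a) and (b), and its upper and lower values are $1$ and $0$.

## 4 Examples and sharpness

We first show that the stagewise hypotheses are strictly weaker than the simultaneous ones.

**Example 4.1.** On $X=Y=[-1,1]^2$ let
$$g(x,y)=|y_1|-|x_1|+|y_2-x_1\sin\pi y_1|-|x_2-y_1\sin\pi x_1|.$$
This function is concave in $x_2$. Its maximum over $x_2$ is $|y_1|-|x_1|+|y_2-x_1\sin\pi y_1|$, which is nondecreasing for $x_1\le0$ and nonincreasing for $x_1\ge0$. So (iii) holds. Since $g(y,x)=-g(x,y)$, condition (ii) holds with affine $\eta$, and the value is $0$.

Given $|\lambda|<\frac12$, choose $c\in[0,1]$ with $\lambda<c<\lambda+\frac12$, and put $y^\pm=(\pm1,c)$. Then
$$\min\{g(x,y^+),g(x,y^-)\}=1+c-|x_1|-|x_2|-|\sin\pi x_1|.$$
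This exceeds $\lambda$ at $(0,0)$ and $(1,0)$, and is less than $\lambda$ on the line $x_1=\frac12$. Thus two superlevel sets, strict or not, have a disconnected intersection at every such level. By antisymmetry the same is true of sublevel sets in $Y$. In particular (B) fails, and no continuous path from $(0,0)$ to $(1,0)$ satisfies (A), whatever $f\le g$ is chosen.

Best responses need not be acyclic either. Give $x$ a third component $z$ in the complex unit circle, and subtract $(1-|y_1|)(1-\operatorname{Re}z)$ from $g$. The superlevel sets in $z$ are nested arcs, maximizing over $z$ gives back $g$, and the minimum over $y_2$ is still nonincreasing for $y_1\le 0$ and nondecreasing for $y_1\ge0$. So Theorem 2.5 applies. The disconnected intersections persist, and the set of best responses to $y^\pm$ is now a product with a circle.

We shall use the following standard fact [3, Section 6.1].

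(∗) *A compact space which maps continuously onto a connected Hausdorff space, with connected fibres, is connected.*

**Theorem 4.2.** *For $m=n=\infty$ there are compact metrizable $X,Y$ and a function $g$ satisfying* (i)–(iv) *with*
$$\sup_X\inf_Yg=-1,\qquad\inf_Y\sup_Xg=1.$$
*Either of the following can be arranged:*

(a) *every factor is a circle, and $g$ is jointly continuous;*

(b) *$X,Y$ are convex subsets of $\mathbb R^\infty$, and $g$ is separately continuous and satisfies (5) and (6).*

**Proof.** Let $P,Q$ be compact metric spaces. Suppose that $p,q:P\times Q\to[0,1]$ are separately continuous and satisfy
$$pq=0,\qquad\max_up(u,v)=1\ \text{ for all }v,\qquad\max_vq(u,v)=1\ \text{ for all }u.\tag{8}$$
Put $X=P^{\mathbb N}$ and $Y=Q^{\mathbb N}$. Write $p_k=p(x_k,y_k)$ and $q_k=q(x_k,y_k)$, and define
$$g(x,y)=\sum_{k\ge1}2^{-k}(p_k-q_k)\prod_{l<k}(p_l+q_l).$$
Since $p+q\le1$, the series converges uniformly and $|g|\le1$. Thus $g$ is separately continuous, and jointly continuous if $p$ and $q$ are. Given $y$, we can choose $x$ with all $p_k=1$, and then $g=1$. Given $x$, we can choose $y$ with all $q_k=1$, and then $g=-1$. This gives the two values.

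Let $\sigma$ be the shift. For each $k$,
$$g(x,y)=\alpha+\beta\Big(\frac{p_k-q_k}2+\frac{p_k+q_k}2\,g(\sigma^kx,\sigma^ky)\Big),$$
where $\alpha\in\mathbb R$ and $\beta\ge0$ depend only on the $x_l,y_l$ with $l<k$. Consequently
$$\max_{x_{k+1},x_{k+2},\dots}g=\alpha+\beta\,p(x_k,y_k),\qquad \min_{y_{k+1},y_{k+2},\dots}g=\alpha-\beta\,q(x_k,y_k).\tag{9}$$

(a) Let $P=Q$ be the unit circle, and put
$$p(u,v)=\max\{0,\langle u,v\rangle\},\qquad q(u,v)=\max\{0,-\langle u,v\rangle\}.$$
Then (8) holds. Every superlevel set of $p(\cdot,v)$ or $q(u,\cdot)$ is empty, the whole circle, or a closed arc of length less than $\pi$. Intersections of such sets are connected, so (9) gives (iii). Such a set contains every shortest arc between two of its points, so (9) gives (ii) with $\eta$ a shortest arc.

(b) Let $D$ be the closed unit disc in $\mathbb C=\mathbb R^2$, and let $P=[-1,2]\times D$ and $Q=D$. Each real coordinate is a stage, taken block by block, with the interval coordinate first in $P$. Write $\zeta\in D$ as $|\zeta|e^{2\pi i\theta}$ with $0\le\theta<1$, taking $\theta=0$ for $\zeta=0$. Set
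$$\kappa(\zeta)=\min\{6|\zeta|-1,\,2\},\qquad
\varphi(s,\zeta)=\begin{cases}-1,&s\le\theta,\\ -e^{2\pi i\theta/\min\{s,1\}},&s>\theta.\end{cases}$$
The function $\varphi$ is continuous in $s$. As a function of $\zeta$ it is constant if $s\le0$, and continuous away from $0$ if $s>0$. Define
$$p((s,z),\zeta)=\max\big\{0,\ \min\{1-|s-\kappa(\zeta)|,\ 1-4|z-\varphi(s,\zeta)|\}\big\},$$
$$q((s,z),\zeta)=\max\{0,\ 1-4|z-\zeta|\}.$$
For fixed $s>0$, the function $p$ vanishes near $\zeta=0$. So both functions are separately continuous on $P\times Q$.

We check (8). We have $p=1$ at $s=\kappa(\zeta)$, $z=\varphi(s,\zeta)$, and $q=1$ at $\zeta=z$. If $p$ and $q$ were both positive, then $|\zeta-\varphi(s,\zeta)|<\frac12$. As $|\varphi|=1$, this would give successively $|\zeta|>\frac12$, $\kappa(\zeta)=2$, $s>1$ and $\varphi(s,\zeta)=-\zeta/|\zeta|$, a contradiction.

For fixed $\zeta$, the function $p$ is quasi-concave in $z$, and $\max_zp=\max\{0,1-|s-\kappa(\zeta)|\}$ is quasi-concave in $s$. The function $q$ is quasi-concave in $\zeta$. Partial maximization preserves quasi-concavity. By (9), therefore, every $g^+((a,\cdot),y)$ is quasi-concave and every $g^-(x,(b,\cdot))$ is quasi-convex.

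Let $K$ be one of the compact sets in (5) or (6), and $K_r$ its projection on the first $r$ real coordinates. We have just shown that the fibres of $K_{r+1}\to K_r$ are intervals. By (∗) and induction, every $K_r$ is connected. So $K$ is connected, because two disjoint compact parts of $K$ would have disjoint projections for large $r$. Thus (5) and (6) hold, and (i)–(iv) follow as in the proof of Theorem 3.1. □

**Remark 4.3.** The function $p$ in (a) is continuous and finitely connected on $P$, and its sublevel sets in $Q$ are path connected. Its upper and lower values are $1$ and $0$. So a path that depends on $x$ must be subject to some restriction, as it is in Remark 3.2.

In (b), the function $p$ satisfies (6), the function $1-q$ satisfies (5), and $p\le1-q$. Yet $\inf_Q\sup_Pp=1>0=\sup_P\inf_Q(1-q)$. Thus, in contrast with Sion's theorem [8, 13], the two hypotheses of Theorem 3.1(b) cannot be divided between two functions, even in finite dimensions.

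Finally, (5) is the weakest possible condition on single sublevel sets among those that are preserved by slicing. Let $Y=[0,1]^n$ with $n<\infty$. A *slab* is a set $\{y\in Y(b):c\le y_{|b|+1}\le d\}$, where $b$ is a proper head and $c\le d$. Call a family of compact subsets of $Y$ *hereditary* if it contains $\emptyset$ and $Y$ and is closed under intersection with slabs. The compact convex sets form such a family. Let $\mathcal F$ be the family of all compact $C\subset Y$ for which every $C\cap Y(b)$ is connected.

**Theorem 4.4.** *The family $\mathcal F$ is hereditary. For any hereditary family $\mathcal C$, the following are equivalent:*

(a) *the minimax equality holds for every $g:[0,1]\times Y\to\mathbb R$ which is upper semicontinuous and quasi-concave in $x$ and has all its sublevel sets $\{y:g(x,y)\le\lambda\}$ in $\mathcal C$;*

(b) *$\mathcal C\subset\mathcal F$.*

**Proof.** Let $C\in\mathcal F$, and let $S$ be a slab with head $b$. The set $C\cap S$ projects onto an interval in coordinate $|b|+1$, with connected fibres, so it is connected by (∗). Each set $C\cap S\cap Y(b')$ is empty or equals $C\cap S$ or $C\cap Y(b')$. Hence $\mathcal F$ is hereditary.

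Theorem 3.1 shows that (b) implies (a). Conversely, let $C\in\mathcal C\setminus\mathcal F$, and choose a longest head $b$ for which $C\cap Y(b)$ is disconnected. It is proper, and all the sets $C\cap Y(b,v)$ are connected. By (∗), the projection of $C\cap Y(b)$ on the next coordinate is a compact set that is not an interval. Let $c<d$ be the endpoints of a gap in it. The sets
$$D_0=C\cap Y(b,c),\qquad D_1=C\cap Y(b,d)$$
are nonempty and disjoint. They and their union are intersections of $C$ with slabs, and so belong to $\mathcal C$.

Put $D_x=D_0\cup D_1$ for $0<x<1$. Let $g(x,y)=0$ if $y\in D_x$, and $g(x,y)=1$ otherwise. Each set $\{x:g(x,y)=1\}$ is $\{0\}$, $\{1\}$ or $[0,1]$. Thus $g$ satisfies the assumptions in (a), while its upper value is $1$ and its lower value is $0$. □
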